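# Choosing the Neighborhood Chooses the Outcome: Agenda Control in Iterative Local Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In Iterative Local Voting (ILV), randomly drawn voters take turns moving a candidate solution within a shrinking neighborhood. We ask how much of the outcome is decided by the designer who picks the shape of that neighborhood. We allow any centrally symmetric convex shape, and assume that each voter sincerely picks her favorite point in it.

For Euclidean utilities in $M\ge 3$ dimensions and a generic density of ideal points, the designer decides everything. Every feasible point, even one far outside the voters' convex hull, is the almost sure limit of ILV for some fixed parallelotope. A single parallelotope can in fact send $M-2$ generic electorates to $M-2$ arbitrary targets. This number is sharp: no $M-1$ Euclidean electorates with regular densities can be sent to all targets in $\mathbb R^M$.

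For concave utilities whose gradient directions have densities, we characterize the points that some smooth neighborhood makes stationary. The only obstruction is a pairing of the voters that extends Plott's symmetry condition. If no point admits such a pairing, a designer who knows nothing about the voters can reach any feasible target by adapting the neighborhood. This is the generic case for $\mathcal L^p$ utilities with $1<p<\infty$ and $M\ge3$.

## 1 Introduction

Budgets, tax schedules and site plans have many continuous parameters, and few citizens can report a utility function over them. Garg, Kamble, Goel, Marn and Munagala [6] proposed asking each voter only for a small improvement to the current plan. Their algorithm, Iterative Local Voting, finds the social optimum when utilities are Euclidean and moves are confined to a Euclidean ball. Their experiments favor the $\mathcal L^\infty$ ball, which offers one independent slider per issue.

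Someone has to choose the ball, or say what the sliders do. This choice looks like interface design. Every voter sees the same shape, a move is allowed whenever its opposite is, and the designer never casts a vote. We ask a question that appears not to have been raised: *for a given electorate, which outcomes can the designer produce by choosing the neighborhood?*

Formally, a **neighborhood** is a compact convex set $K=-K\subset\mathbb R^M$ with nonempty interior. Two classes play a special role.

- **Boxes.** A box is a set $[-a_1,a_1]+\dots+[-a_M,a_M]$, where the *edges* $a_1,\dots,a_M$ form a basis. It is the $\mathcal L^\infty$ ball in other coordinates.
- **Smooth neighborhoods.** These have exactly one supporting hyperplane at each boundary point.

Voter $v$ has utility $f_v$ and responds as in Model A of [6], by choosing her favorite available point. Ties are broken by a fixed measurable rule.

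> **Algorithm 1: Iterative Local Voting (ILV).**
>
> *Inputs:* a solution space $\mathcal X$, a point $x_0\in\mathcal X$, a radius $r_0>0$, a neighborhood $K$.
>
> For $t\ge1$, set $r_t=r_0/t$, draw a voter $v_t$ independently, and elicit
> $$u_t\in\arg\max_{u\in K} f_{v_t}(x_{t-1}+r_tu).$$
> Let $x_t$ be the Euclidean projection of $x_{t-1}+r_tu_t$ onto $\mathcal X$.

The designer's leverage has a simple source. For Euclidean voters, each slider of a box imposes one median condition on the outcome, and the median of a sum need not be the sum of the medians. If one slider is nearly the sum of two others, the discrepancy must be absorbed in a third direction, where it is greatly magnified.

### 1.1 Contributions

- **A fixed neighborhood controls exactly $M-2$ elections.** For $M-2$ generic Euclidean electorates and any targets, one box makes ILV converge to each electorate's target from every start (Theorem 1). Conversely, for any finite list of Euclidean electorates and any neighborhood, all stationary points lie near a common subspace of dimension $M-2$, with a bound independent of the neighborhood (Theorem 2).
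- **All or nothing.** When $M\ge3$, a Euclidean electorate either has a Condorcet winner, which is stationary for every neighborhood, or suffers a worst-case loss that grows linearly in the permitted eccentricity (Proposition 2).
- **An exact obstruction for concave utilities.** If gradient directions have densities, a point is stationary for some smooth neighborhood unless the voters can be paired so that all pairs pull along one common direction, not always with zero force (Theorem 3).
- **Control without information.** One adaptive rule, which sees only the votes, reaches its target for every such electorate in which no point admits a pairing (Theorem 4). Generic $\mathcal L^p$ electorates qualify when $1<p<\infty$ and $M\ge3$ (Proposition 3).

Section 2 discusses related work, Section 3 states the results, and Section 4 works through a small budget. Section 5 concludes, and the appendix contains all proofs.

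## 2 Related Work

**Local voting.** The analysis in [6] covers $\mathcal L^q$ balls in the given coordinates. The Euclidean version goes back to Hylland and Zeckhauser [10], and its fixed points are studied in [1, 3]. Those fixed points are Pareto efficient. We hold the electorate fixed and let the neighborhood vary.

**Agenda control.** Plott [14] identified pairwise symmetry of gradients as the condition for majority-rule equilibrium. McKelvey [12] showed that, without an equilibrium, an informed agenda setter can lead Euclidean voters anywhere through a sequence of majority votes. Schofield [19] studied the generic prevalence of local cycles. In Theorem 1 the designer acts only once, and the target is a globally attracting rest point. In Theorem 4 she acts repeatedly but needs no prior information.

**Issue-by-issue medians.** The outcome of a box solves the equations of issue-by-issue majority equilibrium [11, 20]. The closest earlier work is by Feld and Grofman [5], who ask which outcomes arise as orthogonal axes are rotated and find a bounded set. See also Humes [9]. Gershkov, Moldovanu and Shi [7] rotate the axes to improve welfare. Gravin and Jia [8] show that orthogonal axes lose a factor below $1.55$ in Euclidean cost in every dimension. Given this literature, our three-slider construction is elementary. To our knowledge, the threshold $M-2$, the pairing criterion and the uninformed rule are new.

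**Medians in normed spaces.** In a normed plane, some minimizer of total distance lies in the convex hull of the data [22]. In higher dimensions this property characterizes ellipsoids [4, 13]. These results produce some bad configuration for each non-Euclidean norm. We show that one generic distribution has every point as its median under some norm. Theorem 2 extends the boundedness of planar medians to all dimensions, for regular densities.

**Techniques.** For Euclidean voters ILV is a stochastic proximal point method, and Lemma 1 is the standard argument for such methods [2]. The link between these steps and projections onto dual balls appears in [17]. Theorem 3 is a duality between inequalities and couplings in the spirit of Strassen [21].

## 3 Convergence Analysis

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. We use the following conditions.

- **C₁.** $M\ge2$, and $\mathcal X\subset\mathbb R^M$ is compact and convex with nonempty interior.
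- **C₂.** Each $f_v$ is concave on $\mathbb R^M$. For each $x\in\mathcal X$, almost every $f_v$ has a nonzero gradient at $x$, and the direction of this gradient has a density on the unit sphere.
- **C₃** (regular density). Ideal points $x_v$ have a bounded density that is continuous and positive on a bounded connected open set $O$, and zero elsewhere.

The support function $h_K(z)=\max_{u\in K}u\cdot z$ is a norm. As the radius shrinks, a voter's move tends to $\nabla h_K(\nabla f_v(x))$. Define the **drift**
$$F_K(x)=\mathrm E\,\nabla h_K(\nabla f_v(x)),$$
and call $x$ **stationary** for $K$ if $F_K(x)=0$. Under C₁ and C₂, with probability 1, any limit of ILV in the interior of $\mathcal X$ is stationary (Appendix A.2).

| Voters | Designer's instrument | What can be obtained |
|---|---|---|
| Euclidean, $M=2$ | fixed neighborhood | points on two median lines (Prop. 1) |
| $M-2$ generic Euclidean electorates | one fixed box | all targets (Thm. 1) |
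| $M-1$ Euclidean electorates | one fixed neighborhood | never all targets (Thm. 2) |
| Concave, C₂ | fixed smooth neighborhood | stationarity exactly at unblocked points (Thm. 3) |
| Concave, C₂, all points free | adaptive and uninformed | all feasible targets (Thm. 4) |

*Table 1: Summary of results.*

### 3.1 Euclidean Utilities

**Definition 1.** For $1<p<\infty$, an **$\mathcal L^p$ electorate** has utilities $f_v(x)=-\|x-x_v\|_p$ and satisfies C₃. It is **Euclidean** if $p=2$.

Such electorates satisfy C₂ at every point of $\mathbb R^M$. For a Euclidean electorate, the function
$$\Phi_K(x)=\mathrm E\,h_K(x-x_v)$$
is convex and has gradient $-F_K$, so its minimizers are the stationary points. We say that $K$ **implements** $y$ if $y$ is the unique minimizer of $\Phi_K$ on $\mathbb R^M$.

**Lemma 1.** *Suppose that C₁ holds and that $K$ implements $y\in\mathcal X$ for a Euclidean electorate. Then ILV converges to $y$ with probability 1, for every $x_0$ and $r_0$.*

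Let $m(a)$ be the median of $a\cdot x_v$, which is unique because $O$ is connected. For $a\neq0$, call $\{x:a\cdot x=m(a)\}$ a **median hyperplane**. A box has $h_K(z)=\sum_j|a_j\cdot z|$, so it implements the solution $y$ of
$$a_j\cdot y=m(a_j),\qquad j=1,\dots,M.\tag{1}$$

**Definition 2.** Fix $O$. Describe $k$ electorates by positive continuous functions $\rho_1,\dots,\rho_k$ on $\overline O$, with densities proportional to these functions on $O$. A property holds for **generic** electorates if the tuples for which it fails form a meagre set in the supremum norm.

**Theorem 1.** *Let $1\le k\le M-2$. For generic Euclidean electorates $1,\dots,k$ and all targets $y_1,\dots,y_k\in\mathbb R^M$, a single box implements $y_i$ for electorate $i$, for every $i$.*

The exceptional set of electorates does not depend on the targets. The box depends on both. The proof uses the Borsuk–Ulam theorem to find directions in which all $k$ targets are medians, and a dimension count to show that these directions span $\mathbb R^M$.

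One consequence concerns audits. A box can return the exact social optimum for each of $M-3$ generic test electorates, and an arbitrary point for the real one.

No neighborhood of any shape can handle one more electorate.

**Theorem 2.** *Let $M\ge2$. For every finite list of Euclidean electorates there is a constant $C$ with the following property. For every neighborhood $K$, some linear subspace of dimension $M-2$ lies within distance $C$ of every stationary point of every electorate in the list.*

*In particular, if $L>C\sqrt{M-1}$, no neighborhood makes $Le_1,\dots,Le_{M-1}$ stationary for $M-1$ listed electorates, respectively.*

The idea is that any $M-1$ outcomes lie on parallel median hyperplanes. Along these hyperplanes, all the functions $\Phi_K$ are comparable to one even convex function, which cannot be unusually flat in all $M-1$ directions at once.

The next two results need no genericity.

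**Proposition 1.** *For a Euclidean electorate in the plane, the following are equivalent: $y$ is stationary for some neighborhood; some box implements $y$; at least two median lines pass through $y$.*

The **eccentricity** of $K$ is the ratio of its circumradius to its inradius. The **cost ratio** of $y$ is $\mathrm E|y-x_v|/\min_x\mathrm E|x-x_v|$.

**Proposition 2.** *Let $M\ge3$. Every Euclidean electorate satisfies exactly one of the following.*

1. *All median hyperplanes pass through one point $c$, the Condorcet winner. Then $c$ is stationary for every neighborhood, and is implemented by every box and every smooth neighborhood.*
2. *There is $\gamma>0$ such that, for all large $\kappa$, some box of eccentricity at most $\kappa$ implements a point of cost ratio at least $\gamma\kappa$.*

*In both cases, stationary points of neighborhoods of eccentricity at most $\kappa$ have cost ratio at most $\kappa$.*

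### 3.2 Concave Utilities

Fix $x$, and let $g$ be the unit gradient direction of a random voter at $x$. A **pairing** is a random pair $(g,g')$ in which both coordinates have this distribution.

**Definition 3.** The point $x$ is

- **balanced** if $g$ and $-g$ have the same distribution;
- **blocked in direction** $d\ne0$ if it is not balanced and there is a pairing in which the segment $[g,g']$ almost surely meets the ray $\{\lambda d:\lambda\ge0\}$;
- **free** if it is neither balanced nor blocked in any direction.

Balance is Plott's condition, in which every segment passes through the origin. For Euclidean voters, blocking means that the voters can be matched so that the segments joining matched ideal points all meet one ray from $x$, and do not all pass through $x$.

**Theorem 3.** *Suppose that C₁ and C₂ hold, and let $x\in\mathcal X$.*

1. *If $x$ is balanced, then $F_K(x)=0$ for every neighborhood $K$.*
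2. *If $x$ is blocked in direction $d$, then $d\cdot F_K(x)>0$ for every smooth neighborhood $K$.*
3. *If $x$ is free, then every vector in $\mathbb R^M$ equals $F_K(x)$ for some smooth neighborhood $K$.*

*Hence $x$ is stationary for some smooth neighborhood if and only if it is not blocked. For a Euclidean electorate, the smooth neighborhoods implement exactly the points that are not blocked.*

The attainable drifts form a convex cone. If this cone lies in a halfspace, we test it on small perturbations of a flat disc and read off the pairing.

### 3.3 A Designer Without Information

Now let the designer choose each voter's neighborhood using the earlier votes.

**Theorem 4.** *Suppose that C₁ holds.*

1. *For each $y\in\mathcal X$ there is a rule for choosing smooth neighborhoods, depending only on $y$ and the observed history, with the following property. For every electorate satisfying C₂ for which all points of $\mathcal X$ are free, ILV converges to $y$ with probability 1.*
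2. *Under C₂ and any rule that uses finitely many smooth neighborhoods, with probability 1 ILV does not converge to a blocked interior point of $\mathcal X$.*

The rule spends a vanishing fraction of the voters testing neighborhoods, and shows everyone else the one that performs best. Its hypothesis is the typical case for spatial utilities.

**Proposition 3.** *Let $M\ge3$ and $1<p<\infty$. For a generic $\mathcal L^p$ electorate, every point of $\mathbb R^M$ is free.*

## 4 An Example with Budgets

Consider Euclidean voters deciding two spending levels and a change in taxes. Ideal spending $(x_v^1,x_v^2)$ is uniform on the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. The ideal tax change $x_v^3$ is independent and uniform on $(-\frac12,\frac12)$. By symmetry, the social optimum leaves taxes unchanged.

The designer offers three sliders. The first two move the spending items separately. The third moves both together, with a small linked tax change. The edges are $e_1$, $e_2$ and $e_1+e_2+\epsilon e_3$, where $0<|\epsilon|\le\frac12$.

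Each spending item has median $1-1/\sqrt2$. Total spending has distribution function $s^2$ on $[0,1]$, so the third median $\mu$ solves $\mu^2+\epsilon^2/12=\frac12$. By (1), if $\mathcal X$ is large enough, ILV converges to the tax change
$$y^3=\frac{\sqrt{1/2-\epsilon^2/12}-(2-\sqrt2)}{\epsilon}.$$

| $\epsilon$ | $0.2$ | $0.1$ | $0.01$ | $-0.01$ |
|---|---|---|---|---|
| $y^3$ | $0.59$ | $1.21$ | $12.13$ | $-12.13$ |

*Table 2: The limiting tax change. Every voter's ideal change lies between $-0.5$ and $0.5$.*

In the last three columns, every voter would prefer the same spending with no tax change. Yet every vote was sincere, and the process reaches this outcome from every starting point.

## 5 Conclusion

Consistent convergence does not show that the voters chose the outcome. In three or more dimensions, for generic Euclidean electorates, every feasible point is the consistent limit under some choice of sliders. The neighborhood should therefore be fixed by the rules of the election. Bounded eccentricity limits the Euclidean cost ratio, and so does a cube with orthogonal edges [8].

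Our results concern sincere voters who optimize within the neighborhood. Under Model B of [6], voters move along their gradients, and a positive combination of gradients vanishes at any rest point. Unanimously dominated rest points then cannot occur. For non-Euclidean utilities we prove stationarity under fixed neighborhoods, but convergence only under adaptive ones. Whether a fixed neighborhood can always force convergence to a free point remains open.

## Appendix A: Proofs

Throughout, $\mathrm E_{t-1}$ is expectation conditional on the history before step $t$.

### A.1 Known Results

**Robbins–Siegmund [15].** Let $Z_t\ge0$ be adapted, let $\alpha_t,\eta_t\ge0$ be determined before step $t$, and suppose $\mathrm E_{t-1}Z_t\le Z_{t-1}-\alpha_t+\eta_t$. Almost surely on the event $\sum\eta_t<\infty$, the sequence $Z_t$ converges and $\sum\alpha_t<\infty$.

**Borsuk–Ulam.** Every continuous odd map from the sphere $S^k$ to $\mathbb R^k$ has a zero.

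**Convex bodies [18].** A support function $h_K$ is differentiable almost everywhere, and there $\nabla h_K(z)$ is the unique maximizer of $u\cdot z$ on $K$. Support functions add under Minkowski addition. The nonempty compact convex subsets of a ball form a compact space in the Hausdorff metric. Every norm on $\mathbb R^2$ has the form $\int|a\cdot z|\,d\nu(a)$ for a finite measure $\nu$ on the unit circle that is not concentrated on one line.

**Angular symmetry [16].** If a random vector $X$ has a density and every hyperplane through $c$ bisects its distribution, then $(X-c)/|X-c|$ has the same distribution as its negative.

We also use two facts about smooth neighborhoods. First, the sum of a smooth neighborhood and a symmetric compact convex set is smooth. Second, if $K$ is smooth, then $h_K$ is strictly convex on every line that misses the origin. Indeed, if $h_K$ were affine on a segment of such a line, a maximizer for the midpoint would be a maximizer for both endpoints, and so would lie on two supporting hyperplanes.

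### A.2 Mapping ILV to Its Drift

Let $F_K(x,r)$ be the expected normalized move $u_t$ at position $x$ and radius $r$, and put $F_K(x,0)=F_K(x)$. Let $\mathcal K$ be the family of symmetric nonempty compact convex subsets of a fixed ball. These definitions make sense for all $K\in\mathcal K$, including sets with empty interior.

**Lemma 2.** *Under C₁ and C₂, the map $(K,x)\mapsto F_K(x)$ is continuous on $\mathcal K\times\mathcal X$. Moreover,*
$$\omega(\delta):=\sup\{|F_K(x',r)-F_K(x)|:\ K\in\mathcal K,\ x,x'\in\mathcal X,\ |x-x'|\le\delta,\ 0\le r\le\delta\}$$
*tends to $0$ as $\delta\to0$.*

Suppose the neighborhoods shown are uniformly bounded. Then $\sum r_t(u_t-\mathrm E_{t-1}u_t)$ is an $L^2$-bounded martingale and converges almost surely. If $x_t$ tends to an interior point, the projections are eventually inactive, so $\sum r_tu_t$ converges too. Thus, almost surely,
$$x_t\to x\in\operatorname{int}\mathcal X\quad\Longrightarrow\quad\sum_t r_t\,\mathrm E_{t-1}u_t\ \text{ converges}.\tag{2}$$
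For fixed $K$, Lemma 2 gives $\mathrm E_{t-1}u_t\to F_K(x)$. Since $\sum r_t=\infty$, the limit $x$ is stationary.

Finally, define the **majority margin**
$$b(a,x)=\mathrm E\operatorname{sign}(a\cdot\nabla f_v(x)).$$
It is odd and continuous in $a\ne0$. For Euclidean voters, $b(a,x)=0$ exactly when $a\cdot x=m(a)$.

### A.3 Proof of Theorem 1

Given $k$ electorates and targets, let
$$Z=\{a\in S^{M-1}: b_i(a,y_i)=0\text{ for }i=1,\dots,k\}.$$

**Lemma 3.** *Let $1\le k\le M-2$ and $1<p<\infty$, and suppose $p=2$ or $k=1$. Generic $\mathcal L^p$ electorates $1,\dots,k$ have the following property. For all targets and all $d\ne0$, some subspace $V$ of dimension $k+1$ satisfies $Z\cap V\cap d^\perp=\emptyset$.*

*Proof of Theorem 1.* Take electorates as in Lemma 3, and fix the targets. Given $d\ne0$, let $V$ be the subspace from the lemma. By Borsuk–Ulam on the unit sphere of $V$, there is $a\in Z\cap V$, and this $a$ is not in $d^\perp$. Thus $Z$ lies in no hyperplane through the origin, and it contains a basis $a_1,\dots,a_M$. Each $y_i$ solves (1) for electorate $i$, so the box with these edges implements it. ∎

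### A.4 Proof of Theorem 2

Choose $R$ so that all the electorates are supported in $RB$.

**Lemma 4.** *There is $C_0\ge1$, depending only on the list, with the following property. For every neighborhood $K$ and unit vector $a$, there is an even convex function $\Psi$ on $a^\perp$, zero at the origin and positive elsewhere, such that the following holds for each listed electorate. Its median hyperplane normal to $a$ contains a point $c\in RB$ for which every minimizer $y$ of $\Phi_K$ lying on that hyperplane satisfies*
$$\Psi(y-c)\le C_0\max\{\Psi(w):w\in a^\perp,\ |w|\le2R\}.\tag{3}$$

*Proof of Theorem 2.* Fix $K$, and let $Y$ be the compact set of all stationary points of all listed electorates. We may assume that $Y$ spans a subspace of dimension greater than $M-2$. Choose $y_1,\dots,y_{M-2}\in Y$ spanning a parallelotope of maximal $(M-2)$-volume, and let $S$ be their span. When $M=2$, take $S=\{0\}$.

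Let $y_{M-1}\in Y$ be at distance $D>0$ from $S$. By maximality of the volume, each of $y_1,\dots,y_{M-1}$ is at distance at least $D$ from the span of the others. Hence, for all $\lambda\in\mathbb R^{M-1}$,
$$\Big|\sum_i\lambda_iy_i\Big|\ge D\max_i|\lambda_i|\ge\frac{D}{M-1}\|\lambda\|_1.$$

Let $b_i$ be the margin of an electorate for which $y_i$ is stationary, allowing repetitions. Borsuk–Ulam on $S^{M-1}$ gives a unit vector $a$ with $b_i(a,y_i)=0$ for all $i\le M-1$. Apply Lemma 4, and put $z_i=y_i-c_i\in a^\perp$. Then
$$\Big|\sum_i\lambda_iz_i\Big|\ge L\|\lambda\|_1,\qquad L:=\frac D{M-1}-R.$$

Suppose $L>2R$. Then the $z_i$ form a basis of $a^\perp$. Every $w\in a^\perp$ with $|w|\le2R$ has coefficients satisfying $\|\lambda\|_1\le2R/L<1$. Since $\Psi$ is even and convex with $\Psi(0)=0$,
$$\Psi(w)\le\frac{2R}L\max_i\Psi(z_i).$$
By (3), $0<\max_i\Psi(z_i)\le(2RC_0/L)\max_i\Psi(z_i)$, so $L\le2RC_0$. This bound also holds when $L\le2R$. Therefore $D\le C:=(M-1)R(1+2C_0)$.

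For the last claim, take a unit vector $\xi\in\operatorname{span}(e_1,\dots,e_{M-1})$ orthogonal to $S$. Some coordinate satisfies $|\xi_i|\ge(M-1)^{-1/2}$, so $Le_i$ is at distance at least $L/\sqrt{M-1}$ from $S$. ∎

### A.5 Proof of Theorem 3

Part 1 holds because $\nabla h_K$ is odd.

For the other parts, fix a unit vector $d$. Almost surely, $g$ is a positive multiple of $\theta+sd$ for a unique unit vector $\theta\in d^\perp$ and $s\in\mathbb R$. Let $\sigma$ be the law of $(\theta,s)$, and let $\bar\sigma$ be the law of $(-\theta,-s)$.

The segment $[g,g']$ meets the ray along $d$ exactly when $\theta'=-\theta$ and $s+s'\ge0$. So a pairing for $d$ exists exactly when
$$\sigma\text{ and }\bar\sigma\text{ can be coupled as }(\theta,s)\text{ and }(\theta,\bar s)\text{ with }s\ge\bar s.\tag{4}$$
For a seminorm $h$, let $\psi_h(\theta,s)$ be the derivative of $s\mapsto h(\theta+sd)$. It exists $\sigma$- and $\bar\sigma$-almost everywhere, is nondecreasing in $s$, and is odd in $(\theta,s)$. Thus
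$$d\cdot F_K(x)=\int\psi_{h_K}\,d\sigma=\frac12\Big(\int\psi_{h_K}\,d\sigma-\int\psi_{h_K}\,d\bar\sigma\Big).\tag{5}$$

*Part 2.* If $x$ is blocked, then (4) holds and $\sigma\ne\bar\sigma$, so $s>\bar s$ with positive probability. For smooth $K$, the function $\psi_{h_K}$ is strictly increasing in $s$. Hence (5) is positive.

*Part 3.* The set $\{F_K(x):K\text{ smooth}\}$ is closed under addition and positive scaling. Suppose it is not all of $\mathbb R^M$. Then it lies in a halfspace $\{z:d\cdot z\ge0\}$ for some unit vector $d$. We show that (4) holds for this $d$, so that $x$ is not free.

For any seminorm $h$ and any $\epsilon>0$, the norm $h+\epsilon|\cdot|$ is the support function of a smooth neighborhood. Letting $\epsilon\to0$ in (5) gives
$$\int\psi_h\,d\sigma\ge0\quad\text{for every seminorm }h.\tag{6}$$

Let $\tau\in\mathbb R$, and let $A$ be a nonempty compact set of unit vectors in $d^\perp$ with $A\cap(-A)=\emptyset$. For $w\in d^\perp$, define the seminorm
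$$h_\epsilon(w+sd)=\max\Big\{|w|,\ \max_{\eta\in A}\big|(1-\epsilon\tau)\,\eta\cdot w+\epsilon s\big|\Big\}.$$
Fix a unit vector $\theta\in d^\perp$ and a bounded range of $s$. By compactness of $A$, for all sufficiently small $\epsilon>0$,
$$h_\epsilon(\theta+sd)=\begin{cases}1+\epsilon\max(s-\tau,0),&\theta\in A,\\ 1+\epsilon\max(-s-\tau,0),&\theta\in-A,\\ 1,&\text{otherwise.}\end{cases}$$
Put $U=A\times(\tau,\infty)$. Then $\psi_{h_\epsilon}/\epsilon\to\mathbf 1_U-\mathbf 1_{-U}$ almost everywhere, and $|\psi_{h_\epsilon}|\le\epsilon$. Dominated convergence in (6) gives
$$\sigma(A\times(\tau,\infty))\ge\bar\sigma(A\times(\tau,\infty)).\tag{7}$$

By inner regularity, (7) extends to Borel sets $A$ without antipodal pairs. Every Borel set of unit vectors is a disjoint union of two such sets, so (7) holds for all Borel $A$.

Letting $\tau\to-\infty$ shows that the $\theta$-marginal of $\sigma$ dominates that of $\bar\sigma$. Both are probability measures, so they are equal. Now (7) implies that, for almost every $\theta$ and all rational $\tau$,
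$$\sigma(s>\tau\mid\theta)\ge\bar\sigma(s>\tau\mid\theta).$$
Coupling the two conditional laws by their quantile functions gives (4).

Finally, suppose the voters are Euclidean and $K$ is smooth. Almost every $x_v$ avoids any given line, so $\Phi_K$ is strictly convex. Hence $K$ implements its stationary point. ∎

### A.6 Proof of Theorem 4

*Part 1.* Let $\mathcal K$ refer to the unit ball. Fix a sequence $K_1,K_2,\dots$ of smooth neighborhoods that is dense in $\mathcal K$. Such a sequence exists because $(1-\epsilon)K+\epsilon B$ is smooth.

Use $K_1$ at step 1. Phase $n\ge1$ consists of the steps $n^5<t\le(n+1)^5$ and starts at $z_n=x_{n^5}$. In this phase the rule does the following.

- In the first $n^3$ steps, it shows each of $K_1,\dots,K_n$ to $n^2$ voters. Let $\hat F_{n,j}$ be the average normalized move under $K_j$.
- In the remaining steps, it shows the first $K_j$, $j\le n$, that maximizes $(y-z_n)\cdot\hat F_{n,j}$.

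Suppose every point of $\mathcal X$ is free. By Theorem 3, scaling and Lemma 2, for each $x\in\mathcal X$ and unit vector $e$, some $j$ has $e\cdot F_{K_j}(x)>0$. By continuity and compactness, there are $J$ and $0<\gamma\le1$ with
$$\max_{j\le J}\,e\cdot F_{K_j}(x)\ge4\gamma\quad\text{for all such }x\text{ and }e.$$

The radii in phase $n$ sum to at most $\delta_n=5r_0/n$. So throughout the phase $|x_{t-1}-z_n|\le\delta_n$, and $\mathrm E_{t-1}u_t$ is within $\omega(\delta_n)$ of $F_K(z_n)$, where $K$ is the neighborhood shown.

Call phase $n$ *good* if $n\ge J$, $\omega(\delta_n)\le\gamma/2$, and $|\hat F_{n,j}-F_{K_j}(z_n)|\le\gamma$ for all $j\le n$. By Azuma's inequality in each coordinate, for large $n$ the phase fails to be good with probability at most $2Mn\exp(-\gamma^2n^2/(32M))$. By Borel–Cantelli, almost surely all but finitely many phases are good.

In a good phase, the selected $K_j$ satisfies $(y-z_n)\cdot\hat F_{n,j}\ge3\gamma|y-z_n|$. So at each step after testing, $(y-z_n)\cdot\mathrm E_{t-1}u_t\ge\gamma|y-z_n|$, and therefore
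$$(y-x_{t-1})\cdot\mathrm E_{t-1}u_t\ge\gamma|y-x_{t-1}|-2\delta_n.$$
Projection does not increase the distance to $y$. Hence at every step
$$\mathrm E_{t-1}|x_t-y|^2\le|x_{t-1}-y|^2-2\gamma r_t|x_{t-1}-y|+\eta_t.$$
Here $\eta_t=r_t^2+4r_t\delta_n$ after testing in a good phase, and $\eta_t=r_t^2+4r_t\operatorname{diam}\mathcal X$ otherwise. In both cases $\eta_t$ is determined before step $t$.

The testing radii of phase $n$ sum to at most $r_0/n^2$, and $\sum\delta_n^2<\infty$. So $\sum\eta_t<\infty$ almost surely. By Robbins–Siegmund, $|x_t-y|$ converges and $\sum r_t|x_{t-1}-y|<\infty$. Since $\sum r_t=\infty$, the limit is zero.

*Part 2.* Suppose $x_t$ converges to an interior point $x$ that is blocked in direction $d$. By Theorem 3, each of the finitely many neighborhoods has $d\cdot F_K(x)>0$. By Lemma 2, $d\cdot\mathrm E_{t-1}u_t$ is eventually bounded below by a positive constant. By (2), such trajectories have probability zero. ∎

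### A.7 Proof of Propositions

*Proof of Proposition 1.* If two median lines pass through $y$, their normals are the edges of a box that implements $y$, and then $y$ is stationary.

At least one median line passes through any $y$, by Borsuk–Ulam. Suppose there is exactly one, with direction $d$. Then $b(\cdot,y)$ is odd and nonzero off $d^\perp$. After replacing $d$ by $-d$ if needed, $(a\cdot d)\,b(a,y)>0$ for all $a\notin d^\perp$. For any $K$, write $h_K(z)=\int|a\cdot z|\,d\nu(a)$. Then
$$d\cdot F_K(y)=\int(a\cdot d)\,b(a,y)\,d\nu(a)>0,$$
so $y$ is not stationary. ∎

*Proof of Proposition 2.* If $\lambda B\subseteq K\subseteq\kappa\lambda B$ and $y$ minimizes $\Phi_K$, then for every $x$,
$$\lambda\,\mathrm E|y-x_v|\le\Phi_K(y)\le\Phi_K(x)\le\kappa\lambda\,\mathrm E|x-x_v|.$$
This proves the upper bound.

The median function satisfies $m(\lambda a)=\lambda m(a)$ for all real $\lambda$. It is $R$-Lipschitz if $O\subseteq RB$.

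If $m$ is additive, then $m(a)=a\cdot c$ for some $c$, and all median hyperplanes pass through $c$. By angular symmetry, $c$ is balanced. Case 1 follows from (1) and Theorem 3. Case 2 is then impossible, since every box implements $c$.

Otherwise the median hyperplanes have no common point, and $\Delta=m(a+a')-m(a)-m(a')\ne0$ for some $a,a'$. These vectors are linearly independent. Let $d,a_4,\dots,a_M$ be an orthonormal basis of their orthogonal complement. For $0<\epsilon\le1$, take the box with edges
$$a,\quad a',\quad a+a'+\epsilon d,\quad a_4,\dots,a_M.$$
Its edge matrix has bounded norm and an inverse of norm $O(1/\epsilon)$. So its eccentricity is at most $C_1/\epsilon$ for a constant $C_1$. By (1), it implements a point $y$ with
$$|d\cdot y|=\frac{|m(a+a'+\epsilon d)-m(a)-m(a')|}{\epsilon}\ge\frac{|\Delta|}\epsilon-R.$$
Thus $\mathrm E|y-x_v|\ge|\Delta|/\epsilon-2R$. Taking $\epsilon=C_1/\kappa$ gives case 2. ∎

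*Proof of Proposition 3.* If $y$ is not free, then (4) holds at $y$ for some $d$. So $\theta$ is symmetrically distributed, and $b(a,y)=0$ for every unit vector $a\in d^\perp$. Every two-dimensional subspace contains such a vector. By Lemma 3 with $k=1$, this does not happen for a generic electorate. ∎

### A.8 Proofs of Lemmas

*Proof of Lemma 1.* Write $h=h_K$, and let $K\subseteq\Gamma B$. From $x$, with radius $r$, voter $v$ moves to the point $x'=x+ru$ of $x+rK$ nearest to $x_v$. Optimality gives $u\cdot(x_v-x')=h(x_v-x')$, while $u\cdot(x_v-y)\le h(x_v-y)$. Therefore
$$u\cdot(x'-y)\le h(x_v-y)-h(x_v-x')\le h(x_v-y)-h(x_v-x)+r\Gamma^2.$$
Also $|x'-y|^2=|x-y|^2+2r\,u\cdot(x'-y)-r^2|u|^2$. Projecting and taking expectations,
$$\mathrm E_{t-1}|x_t-y|^2\le|x_{t-1}-y|^2-2r_t\big(\Phi_K(x_{t-1})-\Phi_K(y)\big)+2\Gamma^2r_t^2.$$
By Robbins–Siegmund, almost surely $|x_t-y|$ converges and $\Phi_K(x_t)\to\Phi_K(y)$ along a subsequence. Since $\mathcal X$ is compact and $y$ is the unique minimizer, that subsequence tends to $y$. Hence $x_t\to y$. ∎

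*Proof of Lemma 2.* Let $(K_n,x_n,r_n)\to(K,x,0)$ with $r_n\ge0$. By C₂, for almost every $v$, the gradient $g=\nabla f_v(x)$ exists and $h_K$ is differentiable at $g$.

Let $u_n$ be this voter's move. By the optimality condition for concave maximization, some supergradient $g_n$ of $f_v$ at $x_n+r_nu_n$ satisfies $g_n\cdot u_n=h_{K_n}(g_n)$. When $r_n=0$, this holds almost surely by definition.

Since $f_v$ is concave and differentiable at $x$, we have $g_n\to g$. Every limit point $u$ of $u_n$ therefore lies in $K$ and satisfies $g\cdot u=h_K(g)$. So $u_n\to\nabla h_K(g)$, and bounded convergence gives $F_{K_n}(x_n,r_n)\to F_K(x)$. Both claims follow, the second by compactness of $\mathcal K\times\mathcal X$. ∎

*Proof of Lemma 3.* Let $\varphi(z)$ have coordinates $\operatorname{sign}(z^m)|z^m|^{p-1}$. This map is a homeomorphism of $\mathbb R^M$, and $\nabla f_v(y)$ is a positive multiple of $\varphi(x_v-y)$. Define
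$$\chi_{a,y}(z)=\operatorname{sign}(a\cdot\varphi(z-y)),\qquad z\in O.$$
Then $b_i(a,y)=0$ exactly when $\int_O\chi_{a,y}\rho_i=0$.

*Step 1: regularity.* For unit $a$, the map $(a,y)\mapsto\chi_{a,y}\in L^1(O)$ is locally Hölder with exponent $\alpha=\min(p-1,1/(p-1))$.

Indeed, changing $(a,y)$ by $\epsilon$ changes $a\cdot\varphi(z-y)$ by at most $\eta=O(\epsilon^{\min(1,p-1)})$ on $O$. The sign can change only where $|a\cdot\varphi(z-y)|\le\eta$. Some coordinate has $|a^m|\ge M^{-1/2}$. On each line parallel to that axis, this set has length $O(\eta^{\min(1,1/(p-1))})$. Fubini's theorem gives the claim.

Choose $N$ so that
$$\alpha Nk>D:=Mk+(M-1)+N(k-1).\tag{8}$$
If $p=2$, then $\alpha=1$ and $N=M(k+1)$ works. If $k=1$, any $N>(2M-1)/\alpha$ works.

*Step 2: a finite witness of failure.* Suppose the conclusion fails for some targets and a unit vector $d$. Choose subspaces $V_1,\dots,V_N$ and vectors $a_1,\dots,a_N$ inductively.

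Let $V_n$ have dimension $k+1$ and a rational basis, not be contained in $d^\perp$, and contain none of $a_1,\dots,a_{n-1}$. This is possible because $k+1<M$. By assumption there is $a_n\in Z\cap V_n\cap d^\perp$.

The vectors $a_n$ are pairwise nonparallel. Each $\chi_{a_n,y_i}$ takes both signs on $O$, because its integral against $\rho_i$ is zero.

There are countably many sequences $V_1,\dots,V_N$, so we may fix one. Let $P$ be the set of parameters $\pi=(y_1,\dots,y_k,d,a_1,\dots,a_N)$ such that

- $d$ is a unit vector and no $V_n$ lies in $d^\perp$;
- each $a_n$ is a unit vector in $V_n\cap d^\perp$;
- the $a_n$ are pairwise nonparallel, and each $\chi_{a_n,y_i}$ takes both signs on $O$.

The last condition is open, so $P$ is a smooth manifold of dimension $D$. For $\pi\in P$, define a linear map $\Lambda_\pi:C(\overline O)^k\to\mathbb R^{Nk}$ by
$$(\Lambda_\pi\rho)_{n,i}=\int_O\chi_{a_n,y_i}\,\rho_i.$$
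It suffices to show that $\bigcup_{\pi\in P}\ker\Lambda_\pi$ is meagre.

*Step 3: surjectivity.* Fix $i$. Each hyperplane $a_n^\perp$ meets the connected open set $\varphi(O-y_i)$, and does so at some point lying on none of the other hyperplanes. Near the corresponding point of $O$, the function $\chi_{a_n,y_i}$ changes sign while the other $N-1$ functions are constant. So these $N$ functions are linearly independent in $L^1(O)$, and $\Lambda_\pi$ is onto.

*Step 4: counting dimensions.* Given $\pi_0\in P$, choose a subspace $T\subset C(\overline O)^k$ of dimension $Nk$ on which $\Lambda_{\pi_0}$ is invertible. Choose a compact coordinate cube $Q$ around $\pi_0$ on which $\Lambda_\pi|_T$ remains invertible. The set $E_Q=\bigcup_{\pi\in Q}\ker\Lambda_\pi$ is closed.

For any $\rho$, the set $\{\xi\in T:\rho+\xi\in E_Q\}$ is the image of $Q$ under the $\alpha$-Hölder map
$$\pi\mapsto-(\Lambda_\pi|_T)^{-1}\Lambda_\pi\rho.$$
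By (8), its Hausdorff dimension is at most $D/\alpha<\dim T$. Hence there are arbitrarily small $\xi$ with $\rho+\xi\notin E_Q$, so $E_Q$ is nowhere dense. Countably many such cubes cover $P$. ∎

*Proof of Lemma 4.* Let $\bar\rho$ bound all the densities. We first find $\beta,\delta>0$ such that each median hyperplane of each listed electorate contains a point $c$ with density at least $\beta$ on $c+2\delta B$.

Every median hyperplane meets $O$, so such constants exist for any one normal. By continuity of $m$, slightly smaller constants work for all nearby normals. Compactness of the sphere makes them uniform. Note that $|c|\le R$ and $\delta\le R$.

Fix $h=h_K$ and a unit vector $a$. Choose a linear functional $\ell$ with $|\ell|\le h$ and $\ell(a)=h(a)$. Define
$$\tilde h(z)=h(z)-\operatorname{sign}(a\cdot z)\,\ell(z)\ge0,\qquad\Psi(w)=\int_{-\delta}^{\delta}\tilde h(w+\tau a)\,d\tau\quad(w\in a^\perp).$$
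For $\tau\ne0$,
$$\tilde h(w+\tau a)=h(w+\tau a)-|\tau|h(a)-\operatorname{sign}(\tau)\,\ell(w).$$
This is convex in $w$. By the triangle inequality, it is nonincreasing in $|\tau|$ on each side of zero. Moreover,
$$\Psi(w)=\int_0^\delta\big[h(w+\tau a)+h(w-\tau a)-2\tau h(a)\big]\,d\tau.$$
So $\Psi$ is even and convex, with $\Psi(0)=0$. It is positive for $w\ne0$, since the integrand is nonnegative and tends to $2h(w)$ as $\tau\to0$.

Now fix an electorate. For $x$ on its median hyperplane normal to $a$,
$$\Phi_K(x)-\mathrm E\,\tilde h(x_v-x)=\mathrm E\big[\operatorname{sign}(a\cdot x_v-m(a))\,\ell(x_v-x)\big].$$
The right side does not depend on $x$, because the sign has mean zero. Hence a minimizer $y$ on this hyperplane satisfies
$$\mathrm E\,\tilde h(x_v-y)\le\mathrm E\,\tilde h(x_v-c).\tag{9}$$

Let $\nu$ be the volume of the unit ball of $a^\perp$. The density is at least $\beta$ on the cylinder $\{c+w+\tau a:|w|\le\delta,\ |\tau|\le\delta\}$. By Jensen's inequality and evenness of $\Psi$,
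$$\mathrm E\,\tilde h(x_v-y)\ge\beta\int_{|w|\le\delta}\Psi(w+c-y)\,dw\ge\beta\nu\delta^{M-1}\Psi(y-c).$$
On the other side, $|x_v-c|\le2R$. Monotonicity in $|\tau|$ gives
$$\mathrm E\,\tilde h(x_v-c)\le\bar\rho\int_{|w|\le2R}\int_{-2R}^{2R}\tilde h(w+\tau a)\,d\tau\,dw\le\bar\rho\,\nu(2R)^{M-1}\,\frac{2R}\delta\max_{|w|\le2R}\Psi(w).$$
With (9), these bounds give (3) for $C_0=(\bar\rho/\beta)(2R/\delta)^M$. ∎

## References

1. D. J. Benjamin, O. Heffetz, M. S. Kimball and N. Szembrot. Aggregating local preferences to guide marginal policy adjustments. *American Economic Review* 103(3), 2013.
2. D. P. Bertsekas. Incremental proximal methods for large scale convex optimization. *Mathematical Programming* 129, 2011.
3. H. Chung and J. Duggan. Directional equilibria. *Journal of Theoretical Politics* 30(3), 2018.
4. R. Durier. The Fermat–Weber problem and inner-product spaces. *Journal of Approximation Theory* 78, 1994.
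5. S. L. Feld and B. Grofman. Majority rule outcomes and the structure of debate in one-issue-at-a-time decision-making. *Public Choice* 59, 1988.
6. N. Garg, V. Kamble, A. Goel, D. Marn and K. Munagala. Iterative local voting for collective decision-making in continuous spaces. *Journal of Artificial Intelligence Research* 64, 2019. arXiv:1702.07984.
7. A. Gershkov, B. Moldovanu and X. Shi. Voting on multiple issues: What to put on the ballot? *Theoretical Economics* 14, 2019.
8. N. Gravin and J. Jia. Approximation guarantees of median mechanism in $\mathbb R^d$. arXiv:2502.08578, 2025.
9. B. D. Humes. Majority rule outcomes and the choice of germaneness rules. *Public Choice* 75, 1993.
10. A. Hylland and R. Zeckhauser. A mechanism for selecting public goods when preferences must be elicited. Working paper, 1980.
11. G. H. Kramer. Sophisticated voting over multidimensional choice spaces. *Journal of Mathematical Sociology* 2, 1972.
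12. R. D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory* 12, 1976.
13. S. Moran, A. Shlimovich and A. Yehudayoff. Intuitive norms are Euclidean. arXiv:2501.02561, 2025.
14. C. R. Plott. A notion of equilibrium and its possibility under majority rule. *American Economic Review* 57, 1967.
15. H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
16. P. J. Rousseeuw and A. Struyf. Characterizing angular symmetry and regression symmetry. *Journal of Statistical Planning and Inference* 122, 2004.
17. F. Schaipp, G. Garrigos, U. Simsekli and R. Gower. Tracking the median of gradients with a stochastic proximal point method. arXiv:2402.12828, 2024.
18. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.
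19. N. Schofield. Generic instability of majority rule. *Review of Economic Studies* 50, 1983.
20. K. A. Shepsle. Institutional arrangements and equilibrium in multidimensional voting models. *American Journal of Political Science* 23, 1979.
21. V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.
22. R. E. Wendell and A. P. Hurter. Location theory, dominance, and convexity. *Operations Research* 21, 1973.
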